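# Lower Bounds for Guessing a Vertex of a Minimum Loop Cutset

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a polynomial-time algorithm can guess a vertex of a minimum weight loop cutset or feedback vertex set. If $t$ vertices of an $n$-vertex graph are drawn by the random rule of Becker, Bar-Yehuda and Geiger, then the probability that none of them belongs to an optimal solution is $2^{-\Omega(t)}$. We show that, unless NP = RP, this is optimal up to the constant in the exponent. There are constants $c,\varepsilon>0$ such that, for $t\le\varepsilon\log n$, no polynomial-time algorithm that lists $t$ vertices can keep this probability below $2^{-ct}$ on all weighted graphs. In particular, a deterministic algorithm must list $\Omega(\log n)$ vertices, which is tight. Under the same assumption, we also show that no polynomial-time rule for selecting one vertex has the per-step guarantees of both of their weighted rules.

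## 1 Introduction

Inference by Pearl's method of conditioning begins with the choice of a loop cutset, and its cost is proportional to the number of joint values of the chosen variables [Pe88]. Minimizing this number amounts to the *Weighted Feedback Vertex Set (WFVS) Problem*: given an undirected graph with positive vertex weights, find a lightest set of vertices that meets every cycle [BGNR98].

Becker, Bar-Yehuda and Geiger [BBG99] solve this problem by repeated guessing. After simple reductions, a vertex drawn with probability proportional to its degree belongs to an optimal solution with constant probability. Hence a list of $t$ independent draws contains such a vertex except with probability $2^{-\Omega(t)}$. The deterministic counterpart is to list a short cycle of the reduced graph. This takes $O(\log n)$ vertices, and it underlies the algorithms of [BGNR98, RSS06].

Both methods make very little use of the input, so one may hope to do better. For vertex cover, the two ends of any edge already form a list that never fails. For feedback vertex sets, graphs of large girth show that no short list meets *every* solution. This does not settle the question, because an algorithm sees the weights and need only meet *one optimal* solution. On a long cycle, for example, the lightest vertex suffices.

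In this paper we prove that both methods are optimal up to constant factors in the list length, unless NP = RP. For $t\le\varepsilon\log n$, every polynomial-time algorithm that lists $t$ vertices fails on some weighted graphs with probability greater than $2^{-ct}$. Thus one random vertex succeeds with constant probability, whereas certainty requires $\Theta(\log n)$ vertices. The bound holds for integer weights between $1$ and $n$, and it places no restriction on how the list is computed.

We know of no earlier lower bound for this task. The closest results concern the hardness of approximating an NP witness in Hamming distance [KS99, FLN00, SY13], where the output must be close to an entire solution. Search problems that need randomness are known from Kolmogorov complexity and diagonalization [ABK23]. Here the phenomenon occurs in the basic step of a standard graph algorithm, a step that has been refined in [LN20] and abstracted in [EK24]. Our bound does not restrict the deterministic single-exponential algorithms [AKLS16, IK19], since their branches may also declare that a vertex is *not* in the solution.

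A second result addresses a question left in [BBG99]. That paper has one weighted rule that finds an optimal vertex with constant probability, and another whose expected weight is bounded. Its authors report that they could not obtain both properties together. For whole runs, one can run both algorithms and keep the lighter output. For a single selection, we show that no polynomial-time rule has both properties, unless NP = RP.

Section 2 defines the guessing problem and gives the upper bounds, correcting a constant in [BBG99]. Section 3 proves the lower bound for lists. Section 4 treats the two guarantees.

## 2 Background: The guessing problem

A *feedback vertex set* (FVS) of a graph $G$ is a set $F$ of vertices such that $G-F$ is a forest. Given positive weights $w$, a *minimum FVS* is one of least weight, and $\mathrm{opt}(G)$ denotes this weight. A vertex is *optimal* if it belongs to some minimum FVS. A list of vertices *hits* if it contains an optimal vertex, and *misses* otherwise. Input graphs are assumed to contain a cycle. We write $e(G)$ for the number of edges and $\alpha(G)$ for the independence number. Logarithms are to base 2.

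A *loop cutset* of a directed acyclic graph is a set that contains, for every cycle of the underlying graph, a vertex of that cycle whose two cycle edges do not both point into it. The weight of a variable is the logarithm of its domain size. The splitting construction of [BGNR98] reduces the minimum loop cutset problem to WFVS.

Conversely, let $G$ have integer weights. Make each vertex $v$ a variable with $2^{w(v)}$ values, and make each edge a binary child of its two ends. The minimum loop cutsets of this network are exactly the minimum FVSs of $G$. Our lower bounds therefore carry over to loop cutsets when the input consists of the directed graph and the domain sizes in binary. We work with WFVS from now on.

A *linkpoint* is a vertex of degree 2, and a *branchpoint* is a vertex of larger degree, with parallel edges counted. A graph is *branchy* if it has minimum degree at least 2, no self-loops and no two adjacent linkpoints. The standard reduction [BGNR98, BBG99] repeatedly deletes a vertex of degree at most 1, or bypasses a linkpoint that has a neighbor of no greater weight. Every minimum FVS of the reduced graph is a minimum FVS of the original. The process either creates a self-loop, whose vertex is then optimal, or ends in a branchy graph.

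Write $d(X)$ for the sum of the degrees of the vertices in $X$.

**Lemma 1** *If $F$ is a FVS of a branchy graph with vertex set $V$, then $d(V)\le 8\,d(F)$.*

**Proof.** Split $X=V\setminus F$ into its linkpoints $X_2$ and its branchpoints $X_3$. Since $X$ induces a forest, $\sum_{v\in X}(d(v)-2)\le d(F)$. A branchpoint satisfies $d(v)\le3(d(v)-2)$, so $d(X_3)\le3d(F)$. Every edge at $X_2$ ends in $X_3\cup F$, so $d(X_2)\le4d(F)$. □

Lemma 5 of [BBG99] states this inequality with 6 in place of 8, but 8 is best possible. Subdivide every edge of a wheel with $s$ spokes once. The result is branchy and has degree sum $8s$, while the hub and one original rim vertex form a FVS of degree sum $s+3$. The base 8 also appears in a recent algorithm for the exact-weight problem [KNR+26].

**Theorem 2** *a) A list of at most $t$ vertices that misses with probability at most $(7/8)^t$ can be sampled in polynomial time.*

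*b) A list of $O(\log n)$ vertices that always hits can be computed in deterministic polynomial time.*

**Proof.** These are the arguments of [BBG99] and [BGNR98]. Reduce the graph, and return the vertex of a self-loop if one appears. Otherwise, for (a), draw $t$ vertices independently in proportion to their degrees and apply Lemma 1. For (b), bypass all linkpoints. The minimum degree is now at least 3, so breadth-first search finds a cycle of length $O(\log n)$. Restoring the linkpoints at most doubles its length, and every FVS meets it. □

## 3 A lower bound for lists

The main theorem matches both parts of Theorem 2.

**Theorem 3** *There are constants $c,\varepsilon>0$ with the following property. Let $t(n)$ be a polynomial-time computable integer function with $1\le t(n)\le\varepsilon\log n$ for large $n$. Suppose that a randomized polynomial-time algorithm $\mathcal A$, given any sufficiently large simple $n$-vertex graph with a cycle and with weights in $\{1,\dots,n\}$, outputs a list of at most $t(n)$ vertices that misses with probability at most $2^{-c\,t(n)}$. Then NP = RP.*

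In particular, unless NP = RP, no deterministic polynomial-time algorithm always hits with $\lfloor\varepsilon\log n\rfloor$ vertices.

The proof encodes many formulas in one weighted graph. One of the formulas, the *winner*, controls all minimum FVSs, and it is satisfiable if any of the formulas is. For every short list, we can identify a $2^{-O(t)}$ fraction of the formulas such that the list misses if one of them is the winner. A reliable list therefore lets us discard a formula, and this is enough to decide satisfiability.

The difficulty is that no part of the graph, including its gadgets, may offer an easy guess. Our gadgets contain long paths that must be cut, and a vertex at which such a path is cut would normally be easy to name. We hide these vertices by attaching the paths to an auxiliary graph, the *frame*, whose own optimal vertices are also hard to guess. Sections 3.1 and 3.2 construct and analyze the frame. Section 3.3 adds the formulas and the weights, and Section 3.4 completes the proof.

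### 3.1 The frame

Let $t$ and $J$ be positive integers, and put
$$g=1000t,\qquad \ell=5g+\lceil\log(3gJ)\rceil .$$
We use the explicit graphs of Lazebnik and Ustimenko [LU95]: for every prime power $q$ and odd $k\ge3$, there is a $q$-regular bipartite graph with $2q^k$ vertices and girth at least $k+5$. The frame is built in three steps.

*Step 1: the template.* Take a complete binary tree with levels $0,\dots,\ell$, and call its vertices *cells*. For each cell $x$ of positive level add four vertices, the *gates of $x$*, which have the same level as $x$. Join each of them to $x$ by one edge, and to the parent of $x$ by three parallel edges, two labeled *own* and one labeled *foreign*. The maximum degree is 31, so a greedy proper edge coloring uses at most 61 colors.

*Step 2: the block.* Let $R$ be the graph of [LU95] with $q=61$ and $k=4\ell+1$. Split its edges into 61 perfect matchings, one for each color. Define a graph $N_0$ on the pairs $(v,z)$, where $v$ is a template vertex and $z\in V(R)$. For each template edge $uv$ and each $z$, join $(u,z)$ to $(v,z')$, where $z'$ is the mate of $z$ in the color of that edge.

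Names, levels and labels are inherited from the template. Each gate is now adjacent to its cell and to three cells of the preceding level: two *own inputs* and one *foreign input*.

Extend each level-0 cell to a path of $g$ vertices, called a *stem*, all of which count as level-0 cells. The original cell is the *foot* of the stem, and the other end is its *head*.

Greedily choose level-$\ell$ cells at pairwise distance at least $g$, and call them *ports*. Each choice rules out at most $32^g$ cells, so we obtain at least $2^{\ell-5g}|V(R)|\ge3gJ\,|V(R)|$ ports. There are $|V(R)|$ stems. Give each of them $3gJ$ ports of its own, numbered from 1.

*Step 3: the frame.* Put $h=2|V(N_0)|+1$ and $W=(400hg^4)^{128}$. Take copies of $N_0$, called *blocks*, indexed by $\mathbb Z_h\times\{1,\dots,W\}$. Number the gates of $N_0$ from 1. For each $i\in\mathbb Z_h$ and each gate number $j$, choose an independent uniform permutation $\pi_{i,j}$ of $\{1,\dots,W\}$.

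In block $(i,y)$, redirect the foreign edge of gate $j$ to the corresponding cell of block $(i+j,\pi_{i,j}(y))$. We call the latter the *foreign block* of the gate. For a stem in block $(i,y)$, take as its $j$th port the copy of that port in block $(i+j,y)$.

The resulting graph is the frame $N$. It is constructed in time $(2^tJ)^{O(1)}$. Its *block graph* $\Gamma$ has the blocks as vertices and the gates as edges. Each gate joins the block that contains it to its foreign block.

**Lemma 4** *The frame has the following properties.*

*a) The maximum degree of $N$ is 31, each cell is adjacent to at most 28 gates, and every cycle is longer than $4\ell$.*

*b) Distinct ports are at distance at least $g$. No port is assigned twice, and the ports of one stem lie in distinct blocks.*

*c) The graph $\Gamma$ is simple.*

*d) With probability at least $0.98$, every subgraph of $\Gamma$ with $s\le g$ vertices has at most $s+s/128$ edges.*

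**Proof.** Consecutive edges of a cycle of $N_0$ have different colors. The cycle therefore projects to a closed non-backtracking walk in $R$, and is longer than $4\ell$.

The projection from $N$ to $N_0$ is a bijection on the edges at each vertex. It preserves degrees and maps paths and cycles to non-backtracking walks. This gives (a). A path between distinct ports projects either to a walk between distinct ports or to a closed walk, so it has length at least $g$. The rest of (b), and (c), hold because all port numbers and gate numbers lie strictly between $0$ and $h/2$.

For (d), fix $1\le s\le g$ and let $e=\lfloor129s/128\rfloor+1\le2s$. Any $e$ prescribed pairs of blocks are all edges with probability at most $(W-e)^{-e}\le(2/W)^e$. The expected number of subgraphs with $s$ vertices and $e$ edges is thus at most
$$(hW)^s\,s^{2e}\,(2/W)^e\le\bigl(4hg^4W^{-1/128}\bigr)^s=100^{-s}.$$
Summing over $s$ proves (d). □

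Call the frame *sparse* if the event in (d) occurs. We divide the ports of each stem into $J$ *rows*, each consisting of $g$ disjoint *triples*.

### 3.2 Random scenarios

A *scenario* $\omega$ declares each block *live* or *dead*, and *marks* some of the level-0 cells. It determines a set of cells $Z=Z(\omega)$, level by level:

1. A level-0 cell is in $Z$ if it is marked and its block is dead.
2. A gate is *active* if both of its own inputs are in $Z$ and its foreign block is live.
3. A cell of positive level is in $Z$ if at least two of its four gates are active.

By induction, $Z$ contains only cells of dead blocks. The threshold in the third rule keeps noise from accumulating across levels, as in von Neumann's reliable circuits [vN56].

A vertex of $N$ is *enclosed* if it lies in a component of $N-Z$ with fewer than $g$ vertices. A triple is *avoided* if its three ports are enclosed and some other triple in its row has all three ports in live blocks. A *request* is a set of at most $t$ items, each a vertex of $N$ or a triple. A scenario *grants* the request if all the requested vertices are enclosed and all the requested triples are avoided.

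In a *random scenario*, each block is dead with probability $1/27$ and each level-0 cell is unmarked with probability $1/27$, all independently.

**Lemma 5** *There is an absolute integer constant $c_0$ such that, in any sparse frame, a random scenario grants any fixed request with probability at least $2^{-c_0t}$.*

**Proof.** We first enlarge the request to a set of $O(t)$ cells. We then bound the probability that $Z$ surrounds this set.

For a set $K$ of cells, let $A(K)$ be the set of gates adjacent to $K$. Let $\Phi(K)$ consist of the blocks that meet $K$ and the ends in $\Gamma$ of the gates in $A(K)$. Every gate of $A(K)$ has an end that meets $K$. Hence
$$|K\cup A(K)|\le29|K|,\qquad |\Phi(K)|\le|K|+|A(K)|\le29|K|. \tag{1}$$

Initially, let $K$ consist of the requested cells, the cell of each requested gate, and the ports of each requested triple. Its size is some $k_0\le3t$. As long as possible, add to $K$ a cell $x\notin K$ of positive level such that

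- the block of $x$ is in $\Phi(K)$, and
- at least two of the four gates of $x$ have their foreign block in $\Phi(K)$.

We claim that $|K|$ never exceeds $8k_0$. Consider a moment at which $|K|\le8k_0+1\le25t$. By (1), both $K\cup A(K)$ and $\Phi(K)$ have had fewer than $g$ elements so far. In particular, $K\cup A(K)$ has always induced a forest.

Say that a step is of the *first kind* if at least two of the gates of $x$ were already in $A(K)$, and of the *second kind* otherwise. Let $k_1$ and $k_2$ count these steps.

The forest induced by $K\cup A(K)$ starts with at most $k_0$ components. Each step adds a connected set, so it creates at most one new component. A step of the first kind joins two existing components, because it creates no cycle. Therefore $k_1\le k_0+k_2$.

The quantity $|A(K)|-|\Phi(K)|$ is initially at least $-k_0$. When $x$ is added, every new gate has the block of $x$ as an end, so it brings at most one new block. In a step of the second kind, some new gate brings none. By sparsity,
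$$k_2-k_0\le|A(K)|-|\Phi(K)|\le|\Phi(K)|/128\le|K|/4 .$$
It follows that $|K|=k_0+k_1+k_2\le2k_0+2k_2\le4k_0+|K|/2$. Thus $|K|\le8k_0$, and the size $8k_0+1$ is never reached. This proves the claim.

Write $K,A,\Phi$ for the final sets. Let $E$ be the event that all blocks in $\Phi$ are dead and all level-0 cells in $K$ are unmarked. Since $|K|+|\Phi|\le30\cdot24t<g$, we have $\Pr(E)\ge27^{-g}$. From now on we condition on $E$. The remaining random choices are still independent. No gate in $A$ is active, so $K\cap Z=\emptyset$.

We show by induction on the level that
$$\Pr(x\notin Z\mid E)\le1/27\quad\text{for every cell }x\notin K\text{ in a block of }\Phi. \tag{2}$$
This is immediate at level 0. At a positive level, the stopping condition gives three gates of $x$ whose foreign blocks are outside $\Phi$. These gates are not in $A$, so their own inputs are not in $K$. By induction, each of the three is inactive with probability at most $3/27=1/9$.

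These three events are independent. To see this, define the *cone* of a gate to consist of the gate, its own inputs, and the cones of the gates of those inputs. A cone stays in one block. Given that this block is dead, the activity of a gate depends only on the marks in its cone and on the states of the foreign blocks of the gates in its cone. The three cones are disjoint, since otherwise there would be a cycle of length at most $4\ell$. Different gates of one block have different foreign blocks by Lemma 4(c). So the three events depend on disjoint sets of choices.

If $x\notin Z$, then at least two of the three gates are inactive. This has probability at most $3(1/9)^2=1/27$, which proves (2).

Let $B$ be the set of vertices outside $K\cup A$ that have a neighbor in $K\cup A$. All of them are cells in blocks of $\Phi$, and $|B|\le31g$. For each requested triple, choose a triple of the same row with no port in a block of $\Phi$. This is possible by Lemma 4(b), because $|\Phi|<g$. The chosen triple differs from the requested one, whose ports are in $K$.

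Consider the events that $x\in Z$, for $x\in B$, and the events that the at most $3t$ blocks containing the chosen ports are live. Each has conditional probability at least $26/27$. Each is preserved when a further cell is marked or a block outside $\Phi$ becomes live. Harris's inequality states that increasing events in a product space are positively correlated [Ha60]. So all these events hold with conditional probability at least $(26/27)^{31g+3t}$.

When they hold, $K\cup A$ is a union of components of $N-Z$ and has fewer than $g$ vertices, so the request is granted. The overall probability is at least $27^{-g}(26/27)^{31g+3t}$, and $g=1000t$. □

### 3.3 The weighted graph

Let $m$ be a large integer with $t\le\log m$, and set
$$\gamma=2^{-c_0t},\quad T=2^tm/\gamma,\quad q=5(g+1)mT^2,\quad b=64^{2g+1},\quad J=bq^2 .$$
These numbers, as well as $1/\gamma$, $2^\ell$ and the size of the frame, are at most $m^{O(1)}$, with an absolute constant in the exponent. Fix a frame $N$ for $t$ and $J$, and scenarios $\omega_1,\dots,\omega_T$.

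Let $\psi_1,\dots,\psi_T$ be CNF formulas, each with at most $m$ clauses of at most three literals. The usual reduction to independent set, padded with isolated vertices, turns $\psi_i$ into a graph $I_i$ with at most $3m$ vertices. Here $\alpha(I_i)=m$ if $\psi_i$ is satisfiable, and $\alpha(I_i)<m$ otherwise. Let $H_i$ consist of $(g+1)T$ disjoint copies of $I_i$ and $(g+1)(T-i)$ isolated vertices. The numbers
$$\alpha(H_i)=(g+1)\bigl(T\alpha(I_i)+T-i\bigr)$$
are distinct multiples of $g+1$. The *winner* is the index $i^*$ at which this number is largest. If any $\psi_i$ is satisfiable, then so is $\psi_{i^*}$. In the rest of this subsection, $Z=Z(\omega_{i^*})$, and the words live, active, enclosed and avoided refer to $\omega_{i^*}$.

For each stem $S$ we define an auxiliary graph $Q_S$. It contains fresh copies of $H_1,\dots,H_T$, the $g$ cells of $S$, and one extra vertex. Besides the edges inside the $H_i$, its edges are as follows:

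- every two vertices in different $H_i$ are adjacent;
- a cell $x\in S$ is adjacent to all of $H_i$ whenever $x\notin Z(\omega_i)$;
- the extra vertex is adjacent to all other vertices.

The graph $Q_S$ has at most $q$ vertices, none of them isolated. Its vertices outside $S$ are called *selectors*.

An independent set of $Q_S$ that meets $H_i$ lies in $V(H_i)\cup(S\cap Z(\omega_i))$, and so has at most $\alpha(H_i)+g$ vertices. One that meets no $H_i$ has at most $g$ vertices. Consequently,

> $(\ast)$ every maximum independent set of $Q_S$ consists of $S\cap Z$ and a maximum independent set of $H_{i^*}$.

We now build $G$. Start with $N$, all the selectors, and a *root* $r$. Join $r$ to every selector and to the head of every stem.

The edges of $Q_S$ are not themselves placed in $G$. Instead, for each edge $uv$ of each $Q_S$, add $2b$ paths from $u$ to $v$, called *chains*. Each chain has $g$ new inner vertices, called *spares*. A stem has at most $J$ chains, so each chain can be given its own row of that stem, and each spare its own triple in that row. Connect each spare to each of its three ports through a new vertex of degree 2, called a *link*.

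The weights are as follows.

| Vertex | Weight |
|---|---|
| link | $1$ |
| cell of level $j\ge1$ | $64^{2(\ell-j)+1}$ |
| gate of level $j$ | $64^{2(\ell-j)+2}$ |
| spare | $\sigma=64^{2(\ell-g)}$ |
| vertex $v$ of $Q_S$ | $b\sigma\,(2d_{Q_S}(v)-1)$ |
| root | one more than the sum of all other weights |

The graph $G$ is simple and contains cycles. Its size and its weights are $m^{O(1)}$, and it is built without knowing the winner.

In the next three lemmas, $F$ is an arbitrary minimum FVS of $G$. Clearly $r\notin F$.

**Lemma 6** *For every stem $S$, the set $F\cap V(Q_S)$ is a maximum independent set of $Q_S$.*

**Proof.** Write $Q=Q_S$ and $Y=F\cap V(Q)$. Let $X$ consist of $V(Q)$ and the spares and links of its chains.

The subgraph of $G$ induced by $r$ and $V(Q)\setminus Y$ has at most $g+1$ components. Since $G-F$ is a forest, all but at most $g$ of the chains with both ends outside $Y$ contain a spare of $F$. Using the identity $\sum_{v\in Y}d_Q(v)+e(Q-Y)=e(Q)+e(Q[Y])$, we obtain
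$$w(F\cap X)\ge b\sigma\bigl(2e(Q)+2e(Q[Y])-|Y|\bigr)-g\sigma .$$
Suppose that $Y$ is not a maximum independent set. Since $\alpha(Q)\ge|Y|-e(Q[Y])$, we then have $|Y|-2e(Q[Y])\le\alpha(Q)-1$. Hence
$$w(F\cap X)\ge b\sigma\bigl(2e(Q)-\alpha(Q)\bigr)+b\sigma-g\sigma. \tag{3}$$

Replace $F\cap X$ by the following vertices:

- a maximum independent set $Y^*$ of $Q$;
- one spare from each chain of $Q$ with both ends outside $Y^*$;
- all links in $X$;
- the 26 neighbors of the foot of $S$ in $N-S$.

What remains of $X$ is attached to the rest of the graph only through $r$, and together with $r$ it induces a forest. So the new set is a FVS.

There are at most $3gJ\le\sigma$ links in $X$, and each of the 26 neighbors weighs at most $64^{2\ell}$. The replacement therefore weighs at most
$$b\sigma\bigl(2e(Q)-\alpha(Q)\bigr)+\sigma+26\cdot64^{2\ell}.$$
This is less than the bound in (3), because $b\sigma=64\cdot64^{2\ell}$ and $(g+1)\sigma\le64^{2\ell}$. That contradicts the choice of $F$. □

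**Lemma 7** *The set $F$ contains no cell of a live block, and it contains all of $Z$.*

**Proof.** Both statements hold at level 0 by Lemma 6 and $(\ast)$. We prove each in turn by induction on the level.

Let $x$ be a cell of level $j\ge1$ in a live block. By induction, every cell of smaller level in this block is connected to $r$ in $G-F$, through tree edges and a stem. Each gate of $x$ has two distinct such cells as its own inputs, so it belongs to $F$.

Suppose that $x\in F$. Replace $x$ by its children, the gates that have $x$ as an input, and its link if it has one. These are at most 27 vertices, each of weight at most $w(x)/64$. The only remaining neighbor of $x$ is its parent, so we have a lighter FVS. Hence $x\notin F$.

Now let $x\in Z$ have positive level, and suppose that $x\notin F$. Take two active gates of $x$. Their own inputs are in $F$ by induction. If one of these gates were in $F$, exchanging it for $x$ would leave the gate with at most one neighbor and give a lighter FVS. So neither gate is in $F$.

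Their foreign inputs lie in live blocks. By the first statement, these inputs are connected to $r$ in $G-F$ through cells of live blocks. Thus $G-F$ has a cycle through $x$, a contradiction. □

**Lemma 8** *The set $F$ contains*

*a) no enclosed vertex of $N$,*

*b) no link whose port is enclosed, and*

*c) no spare whose triple is avoided.*

**Proof.** Let $C$ be a component of $N-Z$ with fewer than $g$ vertices. By Lemma 4, it is a tree and contains at most one port. It cannot contain both a port and a level-0 cell, because $\ell>g$. Note that ports and level-0 cells are the only vertices of $N$ with neighbors outside $N$.

Suppose first that $C$ has no level-0 cell. Then at most one edge of $G-Z$ leaves $C$, and it leads to a link. Neither this link nor any vertex of $C$ lies on a cycle of $G-Z$. As $F$ contains $Z$ and is minimum, it contains none of them. This proves (b), and (a) in this case.

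Suppose next that $C$ has a level-0 cell, and that some $v\in C$ belongs to $F$. By Lemma 6 and $(\ast)$, the level of $v$ is positive. It is also less than $g$, so $w(v)>30\sigma$. The component $C$ contains no port. It contains no head either, since heads are at distance at least $g$ from $v$ in $N$.

Every cycle of $G-(F\setminus\{v\})$ passes through $v$ and leaves $C$, so it contains a spare. This graph is a forest plus a vertex of degree at most 31, so its cycle rank is at most 30. Deleting a vertex on a cycle lowers the cycle rank. We can therefore replace $v$ by at most 30 spares and obtain a lighter FVS. This contradiction completes the proof of (a).

For (c), suppose that $s\in F$ is a spare whose triple is avoided. Let $s'$ be another spare of the same chain whose three ports are in live blocks. Obtain $F'$ from $F$ by removing $s$ and the links of $s'$, and adding $s'$.

We have $w(F')\le w(F)-2$. This is clear if $s'\in F$. If $s'\notin F$, then $F$ contains at least two of the three links of $s'$, because all three ports are connected to $r$ in $G-F$.

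The set $F'\cup\{s\}$ is a FVS, since each restored link has at most one remaining neighbor. Also $F'\supseteq Z$, and we showed above that the links of $s$ lie on no cycle of $G-Z$. Any cycle of $G-F'$ therefore uses both chain edges at $s$. Since a forest has at most one path between two vertices, there is at most one such cycle.

If this cycle exists, follow it from $s$ toward $s'$. It must leave the chain before reaching $s'$, and it can do so only through a link. Add that link to $F'$. In either case we obtain a FVS of weight at most $w(F)-1$, a contradiction. □

### 3.4 The reduction

A list $L$ of at most $t$ vertices of $G$ defines a request. It consists of the vertices of $N$ in $L$, the port of each link in $L$, and the triple of each spare in $L$. We say that $L$ *excludes* the index $i$ if $\omega_i$ grants this request and $L$ contains no selector from a copy of $H_i$. This can be tested in polynomial time.

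By Lemma 6 and $(\ast)$, every optimal selector lies in a copy of $H_{i^*}$. The root is not optimal, and Lemma 8 covers all other vertices. Hence

> $(\ast\ast)$ a list that excludes the winner misses.

The following procedure uses this fact to discard a formula.

**ALGORITHM Discard$(\psi_1,\dots,\psi_T)$**

**Input:** *$T$ formulas, with the frame and the scenarios fixed.*

**Output:** *An index in $\{1,\dots,T\}$.*

1. Build the weighted graph $G$, and pad it to $n$ vertices with isolated vertices of weight 1.
2. Run $\mathcal A$ on $G$ independently $m/\gamma^2$ times.
3. **Return** an index that is excluded in the largest number of runs.

We use it to prune the self-reduction tree of a formula, a technique from the theory of selective and membership comparable sets [Se79, Og95].

**Proof of Theorem 3.** Choose an absolute integer $D$ such that, for all large $m$ and all $t\le\log m$, the size and the weights of $G$ are at most $m^D$. Put $\varepsilon=1/D$ and $c=c_0+3$.

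Let $\varphi$ be a 3-CNF formula with at most $m$ variables and at most $m$ clauses, where $m$ is large. Set $n=m^D$ and $t=t(n)$. Then $t\le\log m$, and $\mathcal A$ misses with probability at most $\gamma/8$ on the padded graphs.

Sample a frame and $T$ independent random scenarios. Suppose that the frame is sparse. By Lemma 5 and the Chernoff bound, a fixed request is granted by fewer than $\gamma T/2$ of the scenarios with probability at most $\exp(-\gamma T/8)=\exp(-2^tm/8)$. There are only $m^{O(t)}$ requests. Together with Lemma 4(d), this shows that with probability at least $0.9$, every request is granted by at least $\gamma T/2$ of the scenarios. Assume that this event, which does not involve the formulas, occurs.

Then, in any call to Discard, every list excludes at least $\gamma T/2-t\ge\gamma T/4$ indices. By averaging, the returned index is excluded in at least a $\gamma/4$ fraction of the runs. By $(\ast\ast)$, each run excludes the winner with probability at most $\gamma/8$. Hoeffding's inequality shows that the winner is returned with probability at most
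$$\exp\bigl(-2(m/\gamma^2)(\gamma/8)^2\bigr)=e^{-m/32}.$$

Now maintain a pool of formulas, initially $\{\varphi\}$. For each variable in turn, replace every formula in the pool by its two restrictions. Then, as long as the pool has at least $T$ members, call Discard on any $T$ of them and remove the one it names. When all variables are assigned, accept if the pool contains a true formula.

An unsatisfiable $\varphi$ is never accepted. If $\varphi$ is satisfiable, the pool keeps a satisfiable member unless some call returns its winner. There are at most $mT$ calls, so this has probability at most $mTe^{-m/32}=o(1)$. Thus a satisfiable $\varphi$ is accepted with probability greater than $1/2$. The running time is polynomial in $m$, and so 3-SAT is in RP. □

The same proof applies to loop cutsets, with the transformation of Section 2 performed before the padding. We have not optimized $c$ or $\varepsilon$. The proof uses the weights in an essential way, and we do not know whether Theorem 3 holds for unweighted graphs.

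## 4 Combining the two guarantees

The *gain* of a vertex is $\mathrm{gain}(v)=\mathrm{opt}(G)-\mathrm{opt}(G-v)$. It lies between $0$ and $w(v)$, and it equals $w(v)$ exactly when $v$ is optimal. A random rule that selects a vertex $v$ has *hit probability* $p$ if $v$ is optimal with probability at least $p$. It has *price* $\rho$ if
$$\mathbb E[w(v)]\le\rho\cdot\mathbb E[\mathrm{gain}(v)].$$
If every selection in a run has price $\rho$, the gains telescope, and the output has expected weight at most $\rho\cdot\mathrm{opt}(G)$.

On branchy graphs, the first weighted rule of [BBG99] selects $v$ in proportion to $d(v)$. By Lemma 1, it has hit probability $1/8$. The second rule selects $v$ with probability $\lambda\,d(v)/w(v)$, where $\lambda$ is a normalizing factor. It has price 8, since for a minimum FVS $F$,
$$\mathbb E[w(v)]=\lambda\,d(V)\le8\lambda\,d(F)\le8\,\mathbb E[\mathrm{gain}(v)].$$
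The next theorem shows that one efficient rule cannot come close to having both properties, unless NP = RP.

**Theorem 9** *Fix $0<\eta<1$, and let $p(n)$ and $\rho(n)$ be positive polynomial-time computable functions with $\rho(n)/p(n)\le n^{1-\eta}$ for large $n$. Suppose that a randomized polynomial-time rule has hit probability $p(n)$ and price $\rho(n)$ on all branchy $n$-vertex graphs, parallel edges allowed, with weights in $\{1,\dots,n\}$. Then NP = RP.*

**Proof.** We decide whether a graph $H$ without isolated vertices has a vertex cover of size at most $\kappa$, where $\kappa<e(H)$. Let $H'$ consist of two disjoint copies of $H$. Let $e$ be its number of edges, and let $\tau$ be its vertex cover number. Either $\tau\le2\kappa$ or $\tau\ge2\kappa+2$. Put $M=(12e)^{\lceil1/\eta\rceil}$.

The graph $G$ has *heavy* vertices of weight $M$ and *light* vertices of weight 1. The heavy vertices are those of $H'$ and a set $U$ of $2e-2\kappa-1$ further vertices. For each edge $xy$ of $H'$ there are $2M$ light vertices adjacent to both $x$ and $y$. Every light vertex is also joined to every vertex of $U$ by two parallel edges. There are no other edges. This graph is branchy and has $M\le n\le6eM$, so $n^{1-\eta}\le M/2$.

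The light vertices form a FVS of weight $2eM$. A FVS that omits some light vertex contains all of $U$. For each edge of $H'$, it also contains an end of that edge or at least $2M-1>M$ of the edge's light vertices. It therefore weighs at least $M(|U|+\tau)$. Equality holds exactly for the sets consisting of $U$ and a minimum vertex cover of $H'$, and these sets are FVSs.

Suppose that $\tau\le2\kappa$. Then $M(|U|+\tau)<2eM$, so all optimal vertices are heavy. The rule selects a heavy vertex with probability at least $p$.

Suppose that $\tau\ge2\kappa+2$. Then every FVS that omits a light vertex weighs at least $2eM+M$. So $\mathrm{opt}(G)=2eM$, and deleting one heavy vertex does not lower the optimum. Heavy vertices thus have gain 0, while light vertices have gain at most 1. Hence $\mathbb E[w(v)]\le\rho$, and the rule selects a heavy vertex with probability at most $\rho/M\le p/2$.

Any price is at least 1, so $p\ge1/n$. Polynomially many runs therefore distinguish the two cases. This gives NP $\subseteq$ BPP, which implies NP = RP [Ko82]. □
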